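\documentclass{article}
\usepackage{geometry,amsmath,amsfonts,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\R{{\mathbb R}}
\def\fea{\varphi}
\def\vt{\vartheta}
\def\var{\mathrm{var}}
\def\Ent{\mathrm{Ent}}
\def\calC{\mathcal{C}}
\def\calS{\mathcal{S}}
\def\calK{\mathcal{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The Memory Cost of Double Sampling in Offline Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unbiased gradient of the mean squared Bellman error needs two transitions from the same state, while a trajectory supplies one at a time. Dong and Tong circumvent this with a table of empirical transition frequencies, and obtain a $\tilde O(1/T)$ rate for off-policy evaluation that is free of the discount factor. We show that such a table cannot be avoided, and we determine what a smaller memory costs. Suppose there are $S$ states, the value function is linear in known features, and the Bellman error is $c$-strongly convex. Among algorithms that make $p$ passes with $M$ bits of memory over a long trajectory of length $T$, the minimax error is
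\[
\frac1{cT}\Big(1+\frac{S}{pM}\Big)
\]
up to logarithmic factors in $S$. The lower bound allows unlimited computation, and it persists when $T$ is far larger than $S$. The same factor $S/(pM)$ is unavoidable for estimating the long-run average reward of a policy, even with two parameters, constant concentrability, and a spectral gap of order $1/\log^2S$. The proofs rest on a new bound for the Fisher information that a multi-pass streaming algorithm can retain.
\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) aims to evaluate and improve a policy from a trajectory recorded under another policy. When the state space is large, the value function is represented by a few parameters, in the hope that neither the amount of data nor the amount of storage will grow with the number of states.

The most direct way to fit the parameters is to minimize the mean squared Bellman error. For linear models this loss is convex, and it can be well conditioned in off-policy problems where the equations of temporal difference (TD) learning are nearly singular. The obstacle is the \emph{double sampling problem} \cite{baird}. The gradient of the loss is a product of two conditional expectations, so one transition does not give an unbiased estimate of it.

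Dong and Tong \cite{DT} run stochastic gradient descent on this loss along a single trajectory, with the conditional expectations replaced by running empirical averages. Under strong convexity they obtain a $\tilde O(1/T)$ rate that does not involve the discount factor and covers the long-run average reward. Their method reads one transition at a time, but it keeps transition counts for every state. This leaves a basic question open. Can some algorithm of modest size achieve such a rate, or does double sampling require storage on the scale of the state space?

We show that the storage is required, and we find the tradeoff between memory, passes and data up to logarithmic factors. With $S$ states, an algorithm that makes $p$ passes with $M$ bits can in effect use only a fraction $pM/S$ of its data. In particular, a one-pass method that stores little more than its parameter vector has a worst-case error of nearly $S/T$, as though it had to fit one parameter per state.

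\subsection{Related literature and our contribution}

\paragraph{The double sampling problem}
Known remedies change the objective \cite{sutton09,feng}, fit the residual in an auxiliary function class \cite{antos,dai}, or use smoothness of the dynamics \cite{zhu}. Sutton and Barto \cite[Section 11.6]{SB} show that the minimizer of the Bellman error cannot be learned from features and rewards alone. Their argument does not apply to an algorithm that sees the states, which could hash them, sketch them, or feed them to an auxiliary network. Theorem \ref{thm:lower} covers every such scheme that fits in $M$ bits. Theorem \ref{thm:upper} gives a matching algorithm.

\paragraph{Lower bounds for offline policy evaluation}
Realizability with feature coverage does not make offline evaluation tractable \cite{wang,amortila20}; see \cite{amortila26} for the notion of coverage that governs least-squares TD. Realizability with concentrability does not suffice either \cite{foster,jia}. The last two results concern samples that are small compared with the state space, so that repeated visits are scarce. Our bounds continue to hold when every state has been visited many times and an unrestricted learner attains the parametric rate. Our instances borrow geometrically growing features from \cite{wang,amortila20} and hidden state types from \cite{foster,jia}.

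\paragraph{Learning with bounded memory}
Tradeoffs between memory and samples are known for parities \cite{raz} and for regression \cite{steinhardt,sharan}. There the required memory is governed by the dimension of the parameter, which in our problem can be constant. Replay buffers have been analyzed as a way to weaken temporal dependence \cite{nakul}; our hard instances mix in a constant number of steps. The closest results show that detecting collisions in a domain of size $N$ requires the product of memory and sample size to be of order $N$ \cite{dgkr,jaeger,dinur}. For uniformity testing, \cite{dgkr} also obtains the sharp dependence on the accuracy, for one pass and a sample much smaller than the domain. A statement about the constant in a $1/T$ rate needs the opposite regime. Theorem \ref{thm:generic} handles all sample sizes and any number of passes.

\paragraph{Communication constraints}
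We combine the van Trees inequality with a bound on the Fisher information of a transcript, following \cite{barnes}. Lemma \ref{lem:product} is an $L^2$ counterpart of the bound of Hadar, Liu, Polyanskiy and Shayevitz \cite{hadar} for estimating a correlation between two parties. Its proof uses the prefix and suffix conditioning that is standard in communication complexity. A two-party bound does not apply directly to a long stream, because each half of the stream can solve the problem alone. The main new step is a multiscale decomposition of the score that reduces the streaming problem to two-party problems.

\subsection{Problem Setting}

We consider a Markov decision process with at most $S\geq2$ states, at most $S$ actions, rewards in $[-1,1]$, and a discount factor $\gamma\in(0,1]$. As in \cite{DT}, the case $\gamma=1$ stands for the long-run average reward. The data are $T\ge2$ transitions $z_t=(s_t,a_t,r_t,s_{t+1})$ of one trajectory, which follows a behavior policy $b$ from an arbitrary initial state. The target policy is $\pi$. We write $P^b,P^\pi$ for the transition kernels on states, $\mu^b,\mu^\pi$ for their stationary distributions, and $\bar r^\pi$ for the long-run average reward of $\pi$.

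A kernel $P$ with stationary distribution $\mu$ has \emph{mixing time} $\tau$ if $\|P^\tau(s,\cdot)-\mu\|_{TV}\le1/4$ for all $s$. It has \emph{spectral gap} $\lambda$ if $\var_\mu(Pf)\le(1-\lambda)^2\var_\mu f$ for all $f$.

\begin{definition}
A $(p,M)$-algorithm reads the data $p$ times in the recorded order and keeps $M$ bits between consecutive items. The new memory content is an arbitrary function of the old content, the current item, its index, the pass number, and a read-only random tape. The output is a function of the final memory content and the tape.
\end{definition}

These functions may depend on the state space, the features, the two policies and $\gamma$. Only the transition and reward distributions are unknown. Computation is not restricted.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_j$ for the $j$-th basis vector, $\Ent$ for entropy in nats, and $I(\cdot\,;\cdot)$ for mutual information. The letter $C$ denotes an absolute constant that may change from line to line. Finally, let
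\[
\Gamma(x)=\frac{x}{\log^2(e+x)} .
\]
This function is increasing, with $\Gamma(x)\le x$ and $\Gamma(ax)\ge a\Gamma(x)$ for $a\in(0,1]$.

\section{Main Methodologies and Algorithms}

\subsection{The loss function}

We use the formulation of \cite{DT}. The value function is modeled as $\fea(s)^\top\theta$ with $\theta\in\R^d$. When $\gamma=1$, the average reward is modeled as $\zeta^\top\theta$, where $\zeta$ is orthogonal to all $\fea(s)$. When $\gamma<1$ we set $\zeta=0$. Let $\xi(s)$ be the expected reward at $s$ under $\pi$, and define
\[
\psi(s)=\zeta+\fea(s)-\gamma P^\pi\fea(s),\qquad
\delta(\theta,s)=\xi(s)-\psi(s)^\top\theta,\qquad
l(\theta)=\tfrac12\E_{\mu^b}\delta(\theta,s)^2 .
\]
The Hessian of $l$ is $\Sigma=\E_{\mu^b}\psi\psi^\top$. Let $\theta^*$ minimize $l$ over $\R^d$. The problem is \emph{realizable} if $\delta(\theta^*,s)=0$ for all $s$, that is, if $\theta^*$ solves the Bellman equation.

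\begin{assumption}\label{a:data}
$P^b$ has mixing time $\tau$, and $\pi(a|s)\le\kappa\, b(a|s)$ for all $s,a$.
\end{assumption}

\begin{assumption}\label{a:loss}
$\|\fea(s)\|\le1$, $\|\zeta\|\le1$ and $\Sigma\succeq cI$ with $c>0$. The minimizer $\theta^*$ belongs to
\[
\calC=\{\theta:\ |\zeta^\top\theta|\le1\text{ and }|\fea(s)^\top\theta|\le1\text{ for all }s\}.
\]
\end{assumption}

\subsection{Policy evaluation with a bounded buffer}

Define the importance-weighted observations
\[
x_t=\frac{\pi(a_t|s_t)}{b(a_t|s_t)}\big(\zeta+\fea(s_t)-\gamma\fea(s_{t+1})\big),\qquad
y_t=\frac{\pi(a_t|s_t)}{b(a_t|s_t)}\,r_t .
\]
Their conditional means given the past and $s_t$ are $\psi(s_t)$ and $\xi(s_t)$. Algorithm \ref{alg} selects a transition with probability $1/K$ and holds it until its state comes up again. The two visits then form a double sample. Only the latest visit to each state can be waiting, so the expected size of the buffer is at most $S/K$, whatever the trajectory does. The resulting estimator is a subsampled relative of jackknife instrumental variables \cite{angrist}, and the buffer is a form of sample-and-hold \cite{estan}.

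\begin{algorithm}[ht]
\KwIn{Transitions $z_1,\dots,z_T$, buffer parameter $B$, number of passes $p$}
Set $K=\lceil S/B\rceil$, $\hat A=0$, $\hat v=0$. Let $\iota_1,\dots,\iota_T$ be independent uniform labels in $\{1,\dots,K\}$, read from the random tape.

\For{$i=1$ \KwTo $\min(p,K)$}{
Empty the buffer.

\For{$t=1$ \KwTo $T$}{
If the buffer has an entry $(s_{t'},a_{t'},s_{t'+1})$ with $s_{t'}=s_t$, remove it, add $x_{t'}x_t^\top$ to $\hat A$, and add $x_{t'}y_t$ to $\hat v$.

If $\iota_t=i$, insert $(s_t,a_t,s_{t+1})$ into the buffer.

If the buffer has more than $6B$ entries, stop and return $\hat\theta=0$.
}}
Return $\hat\theta\in\arg\min_{\theta\in\calC}\|\hat A\theta-\hat v\|$.
\caption{Policy evaluation by holding transitions}\label{alg}
\end{algorithm}

\subsection{An inequality for sums of products}

The lower bounds use the following inequality. One may think of $f$ and $g$ as the data in two parts of a stream, and of $\Pi$ as the memory contents that pass between them.

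\begin{lemma}\label{lem:product}
Let $f_1,\dots,f_N,g_1,\dots,g_N$ be independent, centered, finitely valued random variables in $[-1,1]$, each with variance at most $q$. Let $\Pi$ be a finitely valued random variable such that the vectors $f$ and $g$ are conditionally independent given $\Pi$. Then for any disjoint sets $\calK_1,\dots,\calK_d\subset\{1,\dots,N\}$,
\[
\sum_{j=1}^d\E\bigg(\E\Big[\sum_{k\in\calK_j}f_kg_k\,\Big|\,\Pi,f\Big]\bigg)^2\le10\,q\,\Ent(\Pi).
\]
\end{lemma}

The bound is linear in the entropy and does not involve $N$. The factor $q$ will compensate for the large number of short intervals in a stream.

\section{Finite-time analysis under a memory constraint}

We first prove a lower bound for an estimation problem that makes no reference to RL, and then apply it to policy evaluation.

\subsection{Estimation from a keyed stream}

There are $N$ keys, divided into groups $\calK_1,\dots,\calK_d$, and $j(k)$ is the group of key $k$. The parameter of interest is $\vt\in[0,1/2]^d$. Each key also has an unknown sign $u_k\in\{\pm1\}$.

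\begin{assumption}\label{a:keyed}
Given $(\vt,u)$, the records are independent and identically distributed. A record has a uniformly distributed key $k$ and a tag from a countable set. The law of the tag depends only on $(k,u_k)$. Tags are of three kinds.
\begin{enumerate}
\item A \emph{probe} tag comes with a random sign $Y$ of mean $\vt_{j(k)}u_k$. The probability of each probe tag does not depend on $u_k$.
\item A \emph{direct} tag comes with a random sign $R$ of mean $\vt_{j(k)}$. Direct tags have total probability at most $\beta$.
\item A \emph{plain} tag comes with nothing else.
\end{enumerate}
\end{assumption}

A plain tag may reveal $u_k$ outright. If such tags and probes are both common, a learner that remembers all the signs can decode almost every probe in a long stream. The next theorem shows that a learner with less memory cannot.

\begin{theorem}\label{thm:generic}
Under Assumption \ref{a:keyed}, every $(p,m)$-algorithm that reads $n$ records, where $m\ge\log_2(n+1)$, satisfies
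\[
\sup_{\vt,u}\E\|\hat\vt-\vt\|^2\ \ge\ \frac{d^2}{C}\left(d+n\beta+\frac{n}{1+\Gamma(N/(pm))}\right)^{-1}.
\]
\end{theorem}

We outline the proof. The Fisher information of the output measures how well it predicts a sum of terms $u_kY$ over the probes. Cut the stream into epochs of about $N$ records, and consider the keys that occur exactly once in an epoch, as a probe. Information about their signs can enter the epoch only through the memory, so Lemma \ref{lem:product} controls their part of the sum. The whole sum equals a constant multiple of this part plus a correction that records which keys recur. We split the correction over dyadic time scales. At each scale it is a sum of products across adjacent intervals, and Lemma \ref{lem:product} applies again.

\subsection{Application to policy evaluation}

\begin{theorem}\label{thm:lower}
Let $0<c\le1/256$, $S\ge1/c$ and $M\ge\max\{1/c,\log_2(T+1)\}$. In each of the two cases below there is a family of two-action problems, with common features and policies, that satisfy Assumptions \ref{a:data} and \ref{a:loss} with $\tau=\kappa=2$. On this family every $(p,M)$-algorithm has worst-case error
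\begin{equation}\label{eq:lower}
\E l(\hat\theta)-l(\theta^*)\ \ge\ \frac1C\min\left\{1,\ \frac1{cT}\left(1+\Gamma\Big(\frac S{pM}\Big)\right)\right\}.
\end{equation}
\begin{enumerate}
\item $1-1/\log_2S\le\gamma\le1$, and every problem in the family is realizable.
\item $1/2\le\gamma<1$ and $\pi=b$, with no realizability requirement.
\end{enumerate}
\end{theorem}

Case 1 is the setting of \cite{DT}, and it needs an effective horizon of only $\log_2S$. Case 2 is the classical on-policy form of the double sampling problem. In both cases a rate $O(1/(cT))$ with a constant free of $S$ requires $pM=\Omega(S)$, with no logarithmic loss.

\begin{theorem}\label{thm:upper}
There is a constant $C_\kappa$, depending only on $\kappa$, with the following property. Suppose Assumptions \ref{a:data} and \ref{a:loss} hold, and
\[
T\ge C_\kappa c^{-2}(S+\tau^2)\log T,\qquad M\ge C_\kappa(d^2+\log S)\log T .
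\]
Run Algorithm \ref{alg} with $B=\lfloor M/(100\log_2S)\rfloor$, rounding the increments of $\hat A$ and $\hat v$ to multiples of $T^{-3}$. This is a $(p,M)$-algorithm, and for every $\gamma\in(0,1]$,
\[
\E l(\hat\theta)-l(\theta^*)\le\frac{C_\kappa}{cT}\left(1+\frac{S\log S}{pM}+\tau^2+\frac{S^2}T\right).
\]
If the problem is realizable, the last two terms can be omitted.
\end{theorem}

In the realizable case the mixing time enters only through the condition on $T$. Since $cd\le\operatorname{tr}\Sigma\le9$, the two theorems combine as follows.

\begin{corollary}\label{cor}
Fix $\tau,\kappa\ge2$. Let $c\le1/256$, $S\ge1/c$ and $\gamma\ge1-1/\log_2S$. Suppose $T\ge C'c^{-2}S\log T$ and $M\ge C'(c^{-2}+\log S)\log T$, for a sufficiently large $C'=C'(\tau,\kappa)$. Then the minimax value $\mathcal R$ of $\E l(\hat\theta)$, over $(p,M)$-algorithms and realizable problems satisfying Assumptions \ref{a:data} and \ref{a:loss}, obeys
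\[
\frac1{C'cT}\left(1+\frac{S}{pM\log^2S}\right)\le\mathcal R\le\frac{C'}{cT}\left(1+\frac{S\log S}{pM}\right).
\]
\end{corollary}

\section{Estimating the average reward under coverage}

To pass from the Bellman error to the error in the value, \cite{DT} assumes that $\mu^\pi/\mu^b$ is bounded and that $P^\pi$ has a spectral gap. The instances in the first case of Theorem \ref{thm:lower} have a large density ratio. One might therefore hope that these assumptions remove the need for memory, especially if only the scalar $\bar r^\pi$ is wanted. They do not.

\begin{theorem}\label{thm:cover}
Let $\gamma=1$, $S\ge128$, $H=\lceil\log_2S\rceil$ and $M\ge\log_2(T+1)$. There is a family of realizable problems, with common features and policies, such that:
\begin{enumerate}
\item Assumptions \ref{a:data} and \ref{a:loss} hold with $d=2$, $\kappa=2$, $\tau=5$ and $c=1/(CH)$;
\item $\mu^\pi\le16\mu^b$, and $P^\pi$ has spectral gap $1/(8H^2)$;
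\item every $(p,M)$-algorithm that outputs a number $\hat r$ has worst-case error
\[
\E(\hat r-\bar r^\pi)^2\ \ge\ \frac1{CH^2}\min\left\{1,\ \frac{S}{pM\,T\,H^3}\right\}.
\]
\end{enumerate}
\end{theorem}

This bound is also attained up to logarithmic factors. Stationarity gives $\bar r^\pi-\zeta^\top\theta=\E_{\mu^\pi}\delta(\theta,s)$. Hence $(\bar r^\pi-\zeta^\top\hat\theta)^2\le32\,l(\hat\theta)$ whenever $\mu^\pi\le16\mu^b$, and Theorem \ref{thm:upper} applies. For $pM\le S$, in the range of that theorem, accuracy $\epsilon$ therefore takes $S/(pM\epsilon^2)$ transitions up to powers of $\log S$. The memory cost belongs to the evaluation problem itself, whichever loss is used to solve it.

\section{Conclusion}

Double sampling can be emulated from one trajectory, but in the worst case only for a fraction of the data of order $pM/S$, up to logarithms. Holding randomly chosen transitions until their states recur achieves this fraction, and no other use of the memory is substantially better. A method of small size needs further structure, such as a compact model of the residual or of the density ratio.

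Three questions remain. Our upper and lower bounds differ by logarithmic factors. The upper bound needs $T$ larger than $S$, while the lower bound does not. Finally, all passes in our model follow the recorded order. Sorting the data by state removes the obstacle, and we do not know the exact tradeoff when each pass uses a fresh random order.

\begin{thebibliography}{99}

\bibitem{amortila26} P.~Amortila, A.~Huang, A.~Krishnamurthy, and N.~Jiang. A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030, 2026.

\bibitem{amortila20} P.~Amortila, N.~Jiang, and T.~Xie. A variant of the Wang--Foster--Kakade lower bound for the discounted setting. arXiv:2011.01075, 2020.

\bibitem{angrist} J.~Angrist, G.~Imbens, and A.~Krueger. Jackknife instrumental variables estimation. {\em Journal of Applied Econometrics}, 14, 1999.

\bibitem{antos} A.~Antos, C.~Szepesv\'ari, and R.~Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. {\em Machine Learning}, 71, 2008.

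\bibitem{baird} L.~Baird. Residual algorithms: Reinforcement learning with function approximation. In {\em ICML}, 1995.

\bibitem{barnes} L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. {\em Journal of Machine Learning Research}, 21, 2020.

\bibitem{dai} B.~Dai, A.~Shaw, L.~Li, L.~Xiao, N.~He, Z.~Liu, J.~Chen, and L.~Song. SBEED: Convergent reinforcement learning with nonlinear function approximation. In {\em ICML}, 2018.

\bibitem{dgkr} I.~Diakonikolas, T.~Gouleakis, D.~Kane, and S.~Rao. Communication and memory efficient testing of discrete distributions. In {\em COLT}, 2019.

\bibitem{dinur} I.~Dinur. On the streaming indistinguishability of a random permutation and a random function. In {\em EUROCRYPT}, 2020.

\bibitem{DT} J.~Dong and X.~T. Tong. Stochastic gradient descent with dependent data for offline reinforcement learning. arXiv preprint, February 2022.

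\bibitem{estan} C.~Estan and G.~Varghese. New directions in traffic measurement and accounting. In {\em SIGCOMM}, 2002.

\bibitem{feng} Y.~Feng, L.~Li, and Q.~Liu. A kernel loss for solving the Bellman equation. In {\em NeurIPS}, 2019.

\bibitem{foster} D.~J. Foster, A.~Krishnamurthy, D.~Simchi-Levi, and Y.~Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. In {\em COLT}, 2022.

\bibitem{gill} R.~Gill and B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\em Bernoulli}, 1, 1995.

\bibitem{hadar} U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz. Communication complexity of estimating correlations. In {\em STOC}, 2019.

\bibitem{jaeger} J.~Jaeger and S.~Tessaro. Tight time-memory trade-offs for symmetric encryption. In {\em EUROCRYPT}, 2019.

\bibitem{jia} Z.~Jia, A.~Rakhlin, A.~Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. In {\em COLT}, 2024.

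\bibitem{nakul} M.~Nakul, T.~Li, and A.~Pananjady. Multiscale replay: A robust algorithm for stochastic variational inequalities with a Markovian buffer. arXiv:2601.01502, 2026.

\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. {\em Annals of Probability}, 22, 1994.

\bibitem{raz} R.~Raz. Fast learning requires good memory: A time-space lower bound for parity learning. In {\em FOCS}, 2016.

\bibitem{sharan} V.~Sharan, A.~Sidford, and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. In {\em STOC}, 2019.

\bibitem{steinhardt} J.~Steinhardt and J.~Duchi. Minimax rates for memory-bounded sparse linear regression. In {\em COLT}, 2015.

\bibitem{SB} R.~Sutton and A.~Barto. {\em Reinforcement Learning: An Introduction}. MIT Press, second edition, 2018.

\bibitem{sutton09} R.~Sutton, H.~Maei, D.~Precup, S.~Bhatnagar, D.~Silver, C.~Szepesv\'ari, and E.~Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. In {\em ICML}, 2009.

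\bibitem{wang} R.~Wang, D.~P. Foster, and S.~Kakade. What are the statistical limits of offline RL with linear function approximation? In {\em ICLR}, 2021.

\bibitem{zhu} Y.~Zhu and L.~Ying. Borrowing from the future: An attempt to address double sampling. In {\em Mathematical and Scientific Machine Learning}, 2020.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:product}}

\begin{proof}
First take a single set $\{1,\dots,N\}$. Let $Q=\sum_kf_kg_k$ and $\hat Q=\E[Q|\Pi,f]$. Define
\[
\hat f_k=\E[f_k|\Pi,f_{<k}],\qquad \hat g_k=\E[g_k|\Pi,g_{>k}],\qquad O_k=(f_k-\hat f_k)(g_k-\hat g_k).
\]
Let $\hat\sigma_k,\hat\nu_k$ be the corresponding conditional standard deviations of $f_k,g_k$, and let $\sigma_k,\nu_k$ be the unconditional ones.

By conditional independence, $f_k-\hat f_k$ is centered given $(\Pi,f_{<k},g)$, and $g_k-\hat g_k$ is centered given $(\Pi,f,g_{>k})$. The first fact shows that $O_k$ is orthogonal to $O_i$ and to $f_ig_i$ for $i<k$. The second shows that $O_k$ is orthogonal to $\hat Q$ and to $f_ig_i$ for $i>k$. Given $(\Pi,f_{<k},g_{>k})$, the variables $f_k$ and $g_k$ are independent with means $\hat f_k$ and $\hat g_k$. Therefore
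\[
\E[QO_k]=\E[f_kg_kO_k]=\E[\hat\sigma_k^2\hat\nu_k^2]=\E O_k^2 .
\]
Also $\E[Q\hat Q]=\E\hat Q^2$. Bessel's inequality now gives
\begin{equation}\label{eq:bessel}
\E\hat Q^2\le\E Q^2-\sum_k\E O_k^2=\sum_k\E\big[\sigma_k^2\nu_k^2-\hat\sigma_k^2\hat\nu_k^2\big].
\end{equation}

Drop the index $k$. Since $x^2-y^2\le2x(x-y)$,
\[
\sigma^2\nu^2-\hat\sigma^2\hat\nu^2\le2\sigma\nu(\sigma\nu-\hat\sigma\hat\nu)
=\nu^2(\sigma^2-\hat\sigma^2)+\sigma^2(\nu^2-\hat\nu^2)+\big(\nu(\hat\sigma-\sigma)-\sigma(\hat\nu-\nu)\big)^2 .
\]
The law of total variance gives $\E[\sigma^2-\hat\sigma^2]=\E\hat f^2$, and similarly for $g$. So the $k$-th term of \eqref{eq:bessel} is at most
\begin{equation}\label{eq:term}
q\,\E\big[\hat f_k^2+2(\hat\sigma_k-\sigma_k)^2\big]+q\,\E\big[\hat g_k^2+2(\hat\nu_k-\nu_k)^2\big].
\end{equation}

Let $P$ be the law of $f_k$, let $\hat P$ be its law given $(\Pi,f_{<k})$, and let $D=\mathrm{KL}(\hat P\|P)$. Pinsker's inequality gives $\hat f_k^2\le2D$. The standard deviation of a law $P$ on $[-1,1]$ is the minimum over $|a|\le1$ of the $\ell^2$ norm of $x\mapsto(x-a)\sqrt{P(x)}$. Hence
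\[
(\hat\sigma_k-\sigma_k)^2\le4\sum_x\Big(\sqrt{\hat P(x)}-\sqrt{P(x)}\Big)^2\le4D .
\]
The coordinates of $f$ are independent, so $\E D=I(f_k;\Pi\,|\,f_{<k})$. The same bounds hold for $g$ in the reverse order. Summing \eqref{eq:term} and using the chain rule,
\[
\E\hat Q^2\le10q\big(I(f;\Pi)+I(g;\Pi)\big).
\]

For several sets, apply this bound to each pair of subvectors $f_{\calK_j},g_{\calK_j}$. The conditional expectation in the lemma equals $\sum_{k\in\calK_j}f_k\E[g_k|\Pi]$, so conditioning on $f$ or on $f_{\calK_j}$ gives the same result. The $2d$ subvectors are independent, so their mutual informations with $\Pi$ sum to at most $I(f,g;\Pi)\le\Ent(\Pi)$.
\end{proof}

\section{Proof of Theorem \ref{thm:generic}}

\begin{proof}
Let $u$ be uniform on $\{\pm1\}^N$. Independently, let the coordinates of $\vt$ be independent with density $4\sin^2(2\pi x)$ on $[0,1/2]$. We bound the Bayes risk from below. We may fix the random tape and assume $\hat\vt\in[0,1/2]^d$. For a random vector $X$, write $\|X\|_2^2=\E\|X\|^2$.

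\medskip\noindent\textbf{Step 1: Reduction to Fisher information.}
Let the records of each key arrive according to an independent Poisson process of rate one on $[0,\Lambda)$, where $\Lambda=100n/N$. Run the algorithm on the first $n$ records, and output $0$ if fewer arrive. Keeping the index of the record in memory, we obtain a $p$-pass algorithm with $2m$ bits whose updates depend only on the memory, the record and the pass number. Let $W$ be its final memory content, and put $w=2pm$.

Let $\mathcal I_j(\vt)$ be the Fisher information of $W$ about $\vt_j$, with $u$ integrated out. The law of $W$ is smooth in $\vt$ and has fixed finite support. The van Trees inequality \cite{gill} states that the Bayes mean squared error is at least the reciprocal of the prior information plus the average Fisher information. Our prior has information $16\pi^2<160$. Applying the inequality to each coordinate conditionally on the others, and then using Jensen's inequality, we get
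\begin{equation}\label{eq:vt}
\E\|\hat\vt-\vt\|^2\ge\frac{d^2}{160d+\sup_\vt\sum_j\mathcal I_j(\vt)}
\end{equation}
in the Poisson model.

Even when $u$ is known, a record carries Fisher information at most $4/3$. So $\sum_j\mathcal I_j\le134n$, and the right side of \eqref{eq:vt} is at least $d/(160+134n)$. Fewer than $n$ records arrive with probability at most $e^{-90n}$. The original Bayes risk is therefore at least half of the right side of \eqref{eq:vt}. It remains to show, for each fixed $\vt$, that
\begin{equation}\label{eq:fisher}
\sum_j\mathcal I_j(\vt)\le Cn\beta+\frac{Cn}{\Gamma(N/w)} .
\end{equation}

\medskip\noindent\textbf{Step 2: The score.}
The score vector of $W$ is the conditional expectation given $W$ of
\[
\sum_{\text{probes}}\frac{u_kY}{1+\vt_{j(k)}u_kY}\,e_{j(k)}+\sum_{\text{direct records}}\frac{R}{1+\vt_{j(k)}R}\,e_{j(k)} .
\]
The second sum has second moment at most $134n\beta$.

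Generate each probe as follows. With probability $\vt_{j(k)}$ set $Y=u_k$. Otherwise call the probe \emph{blank} and let $Y$ be an independent uniform sign. From now on we regard this flag as part of the record, which the algorithm ignores. Define
\[
Z=\sum_{\text{blank probes}}u_kY\,e_{j(k)} .
\]
Given $u$ and the unflagged records, a probe is blank with probability $(1-\vt_{j(k)})/(1+\vt_{j(k)}u_kY)$. So the conditional expectation of $Z_j/(1-\vt_j)$ is the $j$-th coordinate of the first sum. Consequently $\sum_j\mathcal I_j\le8\|\E[Z|W]\|_2^2+Cn\beta$, and \eqref{eq:fisher} will follow from
\begin{equation}\label{eq:goal}
\|\E[Z|W]\|_2^2\le C\Lambda w\log^2(e+N/w).
\end{equation}

\medskip\noindent\textbf{Step 3: Cutting the stream.}
For a time interval $J$, let $\Pi_J$ list the memory contents at both endpoints of $J$ in all passes. Its entropy is at most $2w$ under any distribution. The event that $\Pi_J$ takes a given value is the intersection of two events. One says that the records in $J$ carry each listed entering content to the listed leaving content. The other says that the records outside $J$ produce each entering content from the previous leaving content, or from the initial memory. We call this the \emph{rectangle property}. The same factorization holds for any number of cut points.

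Given $u$, the records in disjoint intervals are independent. By the rectangle property they remain independent when we also condition on the memory contents at all the endpoints.

Let $\mathcal J$ be a finite partition of $[0,\Lambda)$ into intervals. For $J\in\mathcal J$, let $X_J$ be a square-integrable function of $u$ and the records in $J$, with $\E[X_J|u]=0$. We claim that
\begin{equation}\label{eq:add}
\Big\|\E\Big[\sum_{J\in\mathcal J}X_J\,\Big|\,W\Big]\Big\|_2^2\le\sum_{J\in\mathcal J}\big\|\E[X_J|u,\Pi_J]\big\|_2^2 .
\end{equation}
Indeed, $W$ is a function of $\Pi=(\Pi_J)_{J\in\mathcal J}$, so conditioning on $(u,\Pi)$ can only increase the left side. The conditional law of the records in $J$ depends only on $(u,\Pi_J)$. For $J\neq J'$, conditional independence gives
\[
\E\big\langle\E[X_J|u,\Pi],\E[X_{J'}|u,\Pi]\big\rangle=\E\langle X_J,X_{J'}\rangle=0 .
\]
This proves \eqref{eq:add}.

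\medskip\noindent\textbf{Step 4: A multiscale decomposition.}
For an interval $J$ of length $q\le1$, let $U(J)$ be the set of keys that have exactly one record in $J$, that record being a blank probe. For $k\in U(J)$, let $Y_k$ be the sign of that probe. Define
\[
f_k(J)=e^q\,u_kY_k\,1\{k\in U(J)\},\qquad g_k(J)=e^q\,1\{k\text{ has no record in }J\}-1 .
\]
Both are centered given $u$. If $J'$ and $J''$ are the two halves of $J$, then
\begin{equation}\label{eq:split}
f_k(J)=f_k(J')\big(1+g_k(J'')\big)+f_k(J'')\big(1+g_k(J')\big).
\end{equation}
Let $\mathcal J_0$ be the partition of $[0,\Lambda)$ into $\lceil\Lambda\rceil$ equal intervals. Obtain $\mathcal J_{i+1}$ by halving every interval of $\mathcal J_i$. Put
\[
F_J=\sum_kf_k(J)\,e_{j(k)},\qquad
D_J=\sum_k\big(f_k(J')g_k(J'')+f_k(J'')g_k(J')\big)e_{j(k)} .
\]
By \eqref{eq:split}, $F_{J'}+F_{J''}=F_J-D_J$. As $i\to\infty$, the sum $\sum_{J\in\mathcal J_i}F_J$ tends to $Z$ almost surely. Its norm is at most $e$ times the number of records, so it also converges in $L^2$. Hence
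\begin{equation}\label{eq:decomp}
Z=\sum_{J\in\mathcal J_0}F_J-\sum_{i\ge0}\sum_{J\in\mathcal J_i}D_J .
\end{equation}

\medskip\noindent\textbf{Step 5: The terms $D_J$.}
Fix $J\in\mathcal J_i$, whose halves have length $q\le2^{-i-1}$, and condition on $u$. The $2N$ variables $f_k(J')/2$ and $g_k(J'')$ are independent and centered. They lie in $[-1,1]$ and have variances at most $2q$. By Step 3, the two vectors are conditionally independent given $(\Pi_{J'},\Pi_{J''})$. This pair has entropy at most $3w$ and determines $\Pi_J$.

Apply Lemma \ref{lem:product}, and apply it again with the halves exchanged. This gives $\|\E[D_J|u,\Pi_J]\|_2^2\le Cqw$. We also have $\|D_J\|_2^2\le CNq^2$ by independence. There are $\Lambda/(2q)$ intervals in $\mathcal J_i$, so \eqref{eq:add} yields
\[
\Big\|\E\Big[\sum_{J\in\mathcal J_i}D_J\,\Big|\,W\Big]\Big\|_2\le C\sqrt{\Lambda\min\{w,N2^{-i}\}} .
\]
The sum of the right side over $i\ge0$ is at most $C\sqrt{\Lambda w}\,\log(e+N/w)$.

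\medskip\noindent\textbf{Step 6: The terms $F_J$.}
Fix $J\in\mathcal J_0$ and write $U=U(J)$. Let $\mathcal E$ consist of the signs $u_k$ for $k\notin U$, together with all records in $J$ and their arrival times, with only the signs $Y_k$, $k\in U$, erased.

The probability of a blank probe with a given tag does not depend on $u_k$. So given $\mathcal E$, the variables $u_k$ and $Y_k$, $k\in U$, are independent uniform signs. The records outside $J$ are independent of those in $J$ given $u$. Hence, given $\mathcal E$, the vector $(Y_k)_{k\in U}$ is independent of the pair formed by $u$ and the outside records. By the rectangle property, this remains true after conditioning on $\Pi_J$.

Lemma \ref{lem:product}, applied to $(u_k)_{k\in U}$ and $(Y_k)_{k\in U}$ with variance bound one, gives
\[
\|\E[F_J|u,\Pi_J]\|_2^2\le\|\E[F_J|u,\Pi_J,\mathcal E]\|_2^2\le Cw .
\]
If $\Lambda>1$, then \eqref{eq:add} gives $\|\E[\sum_{J\in\mathcal J_0}F_J|W]\|_2^2\le C\Lambda w$. If $\Lambda\le1$, then $J$ is the whole stream. In that case the signs $u_k$, $k\in U$, are uniform given all the records, so $\E[F_J|W]=0$.

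Inserting Steps 5 and 6 into \eqref{eq:decomp} proves \eqref{eq:goal}, and with it the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $d=\lfloor1/(256c)\rfloor$, $n_0=\lfloor S/(3d)\rfloor$ and $N=dn_0$. Then $n_0\ge85$ and $N\ge S/4$. Divide $N$ keys into $d$ groups of size $n_0$. The problems are indexed by $(\vt,u)$.

\medskip\noindent\textbf{Case 1.}
Let $H=\lceil\log_2n_0\rceil$. Since $H\le\log_2S$, we have $\gamma^H\ge(1-1/H)^H\ge1/4$. The states are a hub $o$, the $N$ keys, and corridor states $(j,x,h)$ with $1\le j\le d$, $x=\pm1$ and $1\le h\le H$. There are $1+N+2dH\le S$ of them. The trajectory starts at $o$. Rewards not specified below are zero.
\begin{itemize}
\item Action $0$ always leads to $o$. At key $k$ it pays $\gamma^HY$, where $Y$ is a sign with mean $\vt_{j(k)}u_k$.
\item Action $1$ leads from $o$ to a uniform key, from key $k$ to $(j(k),-u_k,1)$, and from $(j,x,h)$ to $(j,x,h+1)$ when $h<H$. From $(j,x,H)$ it leads to $o$ and pays $xR$, where $R$ is a sign with mean $\vt_j$.
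\end{itemize}
The behavior policy is uniform. The target policy is uniform at $o$ and at the keys, and takes action $1$ in the corridors. Since $P^b(s,o)\ge1/2$ for every $s$, Assumption \ref{a:data} holds with $\tau=\kappa=2$. Moreover $\mu^b(o)\ge1/2$, and the keys have equal masses that sum to at least $1/4$.

Let $\fea$ vanish at $o$ and at the keys, and let $\fea(j,x,h)=x\gamma^{H-h}e_j$. When $\gamma=1$, add a coordinate $0$ and set $\zeta=e_0$. Then
\[
\big(\psi(s)-\zeta,\ \xi(s)\big)=
\begin{cases}
\tfrac12\gamma^Hu_k\,\big(e_{j(k)},\ \vt_{j(k)}\big)&\text{if $s$ is the key $k$},\\
x\,\big(e_j,\ \vt_j\big)&\text{if }s=(j,x,H),\\
(0,0)&\text{otherwise.}
\end{cases}
\]
So the problem is realizable with $\theta^*=\vt$, extended by $\theta^*_0=0$ when $\gamma=1$. Clearly $\theta^*\in\calC$.

For $\gamma<1$, the keys alone give $\Sigma\succeq\gamma^{2H}I/(16d)\succeq I/(256d)$. For $\gamma=1$, use $x^2+(x+y)^2\ge(x^2+y^2)/3$ to get
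\[
v^\top\Sigma v\ge\frac1{4N}\sum_k\Big(v_0^2+\big(v_0+\tfrac12u_kv_{j(k)}\big)^2\Big)\ge\frac{\|v\|^2}{48d}.
\]
Thus Assumption \ref{a:loss} holds, and $l(\theta)\ge\|\theta-\theta^*\|^2/(512d)$.

Cut the trajectory at its visits to $o$. The excursions are independent and identically distributed. Regard each one as a record whose key is the key visited and whose tag is its sequence of states and actions. An excursion that stays at $o$ receives an independent uniform key. The probes are the excursions that take action $0$ at the key. The direct records are those that take action $1$ at the end of a corridor. Assumption \ref{a:keyed} holds with $\beta=2^{-H}\le d/N$. Since $d\le M$,
\[
\beta\le\min\Big\{1,\frac{4pM}S\Big\}\le\frac{C}{1+\Gamma(S/(pM))}.
\]

The first $T$ records contain the first $T$ transitions. A $(p,M)$-algorithm on transitions can therefore be simulated by a $(p,2M)$-algorithm on $T$ records, which uses the extra bits to count transitions. Theorem \ref{thm:generic} gives
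\[
\sup_{\vt,u}\E l(\hat\theta)\ge\frac dC\left(d+\frac{T}{1+\Gamma(S/(pM))}\right)^{-1}.
\]
Since $d\ge1/(512c)$, this proves \eqref{eq:lower}.

\medskip\noindent\textbf{Case 2.}
Use the same construction with $H=1$ and three changes. The target policy is uniform everywhere, action $0$ at a key pays $Y$, and the corridor states pay nothing. The stationary masses of the hub, the keys and the corridor states are $4/7$, $2/7$ and $1/7$. Hence
\[
l(\theta)=\frac1{28d}\sum_{j=1}^d\big((\vt_j-\gamma\theta_j)^2+2\theta_j^2\big),\qquad
\theta^*=\frac{\gamma}{2+\gamma^2}\,\vt,\qquad \Sigma\succeq\frac{I}{7d}.
\]
Assumptions \ref{a:data} and \ref{a:loss} hold, and Assumption \ref{a:keyed} holds with $\beta=0$. Put $\hat\vt=(2+\gamma^2)\hat\theta/\gamma$. Since $\gamma\ge1/2$, we have $l(\hat\theta)-l(\theta^*)\ge\|\hat\vt-\vt\|^2/(Cd)$. Theorem \ref{thm:generic} gives \eqref{eq:lower} as before.
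\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

We use the following form of Bernstein's inequality, which follows from \cite[Theorem 3.4]{pinelis}. Let $X$ be a sum of martingale differences in a Euclidean space. Suppose their norms are at most $a$ and their conditional second moments sum to at most $v$, almost surely. Then
\begin{equation}\label{eq:bern}
\PP(\|X\|\ge x)\le2\exp\Big(-\frac{x^2}{2v+2ax/3}\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
In this proof $C$ may depend on $\kappa$. We have $cd\le9$. For $\theta\in\calC$ we have $c\|\theta\|^2\le\theta^\top\Sigma\theta\le9$ and $l(\theta)\le8$.

The buffer occupies at most $M/2$ bits, and $(\hat A,\hat v)$ occupies at most $Cd^2\log T$ bits. So the memory bound holds. Rounding changes $\hat A$ by at most $1/T$ and $\hat v-\hat A\theta^*$ by at most $2$. These errors are absorbed by the bounds below, so we ignore them.

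Let $\rho=\min(p,K)/K$ and $\chi_t=1\{\iota_t\le\min(p,K)\}$. Then
\begin{equation}\label{eq:rho}
\frac1\rho\le C\Big(1+\frac{S\log S}{pM}\Big),\qquad \rho T\ge\frac TS\ge C_\kappa c^{-2}\log T.
\end{equation}

We analyze the algorithm without its stopping rule. In pass $i$, the buffer holds exactly those latest visits to states that have label $i$. Given the trajectory, its size at any time is binomial with mean at most $B$. It exceeds $6B$ with probability at most $2^{-6B}$. Since $B\ge\log_2T$ and $K\le T$, the event $\mathcal G$ that it never exceeds $6B$ has probability at least $1-1/T$. On $\mathcal G$ the stopping rule is not used, and the total number of entries left at the ends of the passes is at most $\rho K\min(6B,S)\le12\rho S$.

Let $t^-$ be the time of the previous visit to $s_t$. Terms for which there is no such visit are omitted. Let $h_t$ be a scalar or vector function of $z_t$ with $\|h_t\|\le4\kappa$ and conditional mean $\bar h(s_t)$. Then
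\[
\sum_t\chi_{t^-}x_{t^-}h_t^\top-\rho T\,\E_{\mu^b}[\psi\bar h^\top]=E_1+E_2+E_3+E_4,
\]
where
\begin{align*}
E_1&=\sum_t\chi_{t^-}x_{t^-}\big(h_t-\bar h(s_t)\big)^\top,&
E_2&=\sum_{t\le T}\big(\chi_tx_t-\rho\psi(s_t)\big)\bar h(s_t)^\top,\\
E_3&=-\sum_{t\text{ last visit to }s_t}\chi_tx_t\bar h(s_t)^\top,&
E_4&=\rho\sum_{t\le T}\big(\psi(s_t)\bar h(s_t)^\top-\E_{\mu^b}[\psi\bar h^\top]\big).
\end{align*}

The sums $E_1$ and $E_2$ are martingales with bounded increments and second moments at most $C\rho T$. For $E_2$, the conditional second moments sum to at most $C\rho T$. For $E_1$, condition on all the labels. The conditional second moments then sum to at most $C\sum_t\chi_t$, and $\sum_t\chi_t\le2\rho T$ except with probability $e^{-\rho T/3}$. By \eqref{eq:bern}, both norms are at most $C\sqrt{\rho T\log T}$ except with probability $C/T$. On $\mathcal G$ we have $\|E_3\|\le C\rho S$.

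For $E_4$, let $f=\psi\bar h^\top-\E_{\mu^b}[\psi\bar h^\top]$ and $G=\sum_{t\ge0}(P^b)^tf$. The mixing assumption gives $\|G(s)\|\le C\tau$. Since $f=G-P^bG$, the sum $E_4/\rho$ is a martingale with increments at most $C\tau$, plus a boundary term of norm at most $C\tau$. Hence $\E\|E_4\|^2\le C\rho^2\tau^2T$, and $\|E_4\|\le C\rho\tau\sqrt{T\log T}$ except with probability $1/T$.

First take $h_t=x_t$, so that $\bar h=\psi$. On an event $\mathcal G'\subset\mathcal G$ of probability at least $1-C/T$,
\[
\Big\|\frac{\hat A}{\rho T}-\Sigma\Big\|\le C\left(\sqrt{\frac{\log T}{\rho T}}+\frac ST+\tau\sqrt{\frac{\log T}T}\right)\le\frac c2 .
\]

Next take $h_t=y_t-x_t^\top\theta^*$. Then $\bar h=\delta(\theta^*,\cdot)$ and $\E_{\mu^b}[\psi\bar h]=-\nabla l(\theta^*)=0$. So $\varepsilon=\hat v-\hat A\theta^*$ equals $E_1+\dots+E_4$, and
\begin{equation}\label{eq:noise}
\E\big[\|\varepsilon\|^21_{\mathcal G}\big]\le C\big(\rho T+\rho^2\tau^2T+\rho^2S^2\big).
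\end{equation}
In the realizable case $\bar h=0$, so only $E_1$ remains and the bound is $C\rho T$.

Let $\Delta=\hat\theta-\theta^*$. On $\mathcal G'$, the definition of $\hat\theta$ gives $\|\hat A\Delta\|\le2\|\varepsilon\|$, and therefore
\[
\|\Sigma\Delta\|\le\frac{2\|\varepsilon\|}{\rho T}+\frac c2\|\Delta\|\le\frac{2\|\varepsilon\|}{\rho T}+\frac12\|\Sigma\Delta\| .
\]
It follows that
\[
l(\hat\theta)-l(\theta^*)=\frac12\Delta^\top\Sigma\Delta\le\frac{\|\Sigma\Delta\|^2}{2c}\le\frac{8\|\varepsilon\|^2}{c\rho^2T^2}\qquad\text{on }\mathcal G'.
\]
The complement of $\mathcal G'$ contributes at most $C/T$ to the expectation. Now \eqref{eq:rho} and \eqref{eq:noise} complete the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:cover}}

\begin{proof}
Take $N=\lfloor S/(4H)\rfloor\ge S/(8H)$ keys in a single group, so that $\vt$ is a scalar.

\medskip\noindent\textbf{Construction.}
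The states are a hub $o$, exit states $o_1,\dots,o_H$, and states $(k,x,h)$ with $1\le k\le N$, $x=\pm1$ and $1\le h\le H$. There are $1+H+2NH\le S$ of them. We call $h$ the level of $(k,x,h)$ and $\omega=xu_k$ its type. The trajectory starts at $o$. There are four actions, and rewards not specified are zero.
\begin{itemize}
\item Action $0$ leads from $o$ to a uniformly chosen state $(k,x,h)$, and from every other state to $o$.
\item Actions $1$ and $2$ lead from $o$ to $(k,u_k,1)$ with $k$ uniform. For $h<H$ they lead from $(k,x,h)$ to $(k,x,h+1)$ and from $o_h$ to $o_{h+1}$.
\item At $(k,x,H)$, action $1$ leads to $o$ and pays $xY/3$, where $Y$ is a sign with mean $\vt u_k$. Action $2$ leads to $o$ if $\omega=1$ and to $o_1$ if $\omega=-1$.
\item At $o_H$, actions $1$ and $2$ lead to $o$ and pay $(2+H\eta)R/3$. Here $\eta=1/(2H+2)$, and $R$ is a sign with mean $\vt$.
\item Action $3$ leaves the state unchanged.
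\end{itemize}
At every state, let $\pi=(0,\frac14,\frac14,\frac12)$ and $b=(\frac12,\frac18,\frac18,\frac14)$. Then $\kappa=2$. Since $P^b(s,o)\ge1/4$ for all $s$ and $(3/4)^5<1/4$, we can take $\tau=5$.

\medskip\noindent\textbf{Coverage and spectral gap.}
We have $\mu^b(o)\ge1/4$ and $\mu^b(k,x,h)\ge1/(16NH)$. The target chain has $\mu^\pi(o)=1/(H+1)$ and $\mu^\pi(k,u_k,h)=1/(N(H+1))$, and all its other states are transient. Hence $\mu^\pi\le16\mu^b$.

Write $P^\pi=(I+P_0)/2$, where $P_0$ chooses uniformly between actions $1$ and $2$. Let $f$ be centered under $\mu^\pi$, and use the norm of $L^2(\mu^\pi)$. We have
\[
f(k,u_k,h)-f(o)=\sum_{h'=h}^H(f-P_0f)(k,u_k,h').
\]
By the Cauchy--Schwarz inequality, $\|f\|^2\le\|f-f(o)\|^2\le H^2\|f-P_0f\|^2$. The parallelogram law and $\|P_0f\|\le\|f\|$ then give
\[
\|P^\pi f\|^2\le\|f\|^2-\tfrac14\|f-P_0f\|^2\le\Big(1-\frac1{8H^2}\Big)^2\|f\|^2 .
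\]

\medskip\noindent\textbf{Realizability and curvature.}
Let $\zeta=e_2$ and $\fea(s)=\phi(s)e_1/3$, where
\[
\phi(o)=0,\qquad\phi(k,x,h)=h\eta,\qquad\phi(o_h)=2+(h-1)\eta .
\]
These features do not depend on $(\vt,u)$. Using $H\eta=\frac12-\eta$, one checks that $\phi-P_0\phi=\alpha-\eta$, where
\[
\alpha(k,x,H)=\omega/2,\qquad\alpha(o_H)=2+H\eta,\qquad\alpha=0\text{ elsewhere}.
\]
Therefore $\psi=\big((\alpha-\eta)/6,\ 1\big)$, while $\xi=\vt\alpha/6$. The problem is realizable with $\theta^*=(\vt,\vt\eta/6)\in\calC$, and
\[
\bar r^\pi=\frac{\vt\eta}6=\frac{\vt}{12(H+1)} .
\]
Each type at level $H$ has $\mu^b$-mass at least $1/(16H)$. Hence
\[
v^\top\Sigma v\ge\frac1{8H}\Big(\big(v_2-\eta v_1/6\big)^2+v_1^2/144\Big)\ge\frac{\|v\|^2}{CH}.
\]

\medskip\noindent\textbf{Reduction.}
Regard the excursions from $o$ as records, as in the proof of Theorem \ref{thm:lower}. Each excursion involves at most one key and at most one random reward.

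The probes are the excursions that leave $o$ by action $0$ and end with action $1$ at a state $(k,x,H)$. The probabilities of their tags do not depend on $u_k$. The direct records are all other excursions that collect a random reward. Such an excursion either starts with action $1$ or $2$ and reveals $u_kY$, or passes through all exit states and reveals $R$. In both cases the sign has mean $\vt$. In both cases the excursion must also advance $H$ times in a row without taking action $0$, and each advance comes before action $0$ with probability $1/3$. So Assumption \ref{a:keyed} holds with $\beta=3^{-H}\le1/S$.

Apply Theorem \ref{thm:generic} to $\hat\vt=12(H+1)\hat r$, with $n=T$, $m=2M$ and one group. Since $\Gamma(N/(2pM))\ge S/(CpMH^3)$, we obtain
\[
\sup_{\vt,u}\E(\hat r-\bar r^\pi)^2\ge\frac1{CH^2}\Big(1+\frac{pM\,T\,H^3}{S}\Big)^{-1},
\]
which is the claim.
\end{proof}

\end{document}
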